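# Sharp Bounds for Self-Concordant Barriers in Optimal Control with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kruse and Ulbrich treat pointwise state constraints by means of a self-concordant barrier for a relaxed feasible set. For constraint violation $\varepsilon$, its parameter is $O(\varepsilon^{-2}\ln^2(1/\varepsilon))$. We determine how small this parameter can be made. For distributed control of the Poisson equation in dimension $d\le3$, the optimal order is $\varepsilon^{-d/2}$ for every instance with an $H^2$ obstacle that is active at the solution. For states in $C^{0,\beta}$, $0<\beta<1$, the worst-case order is $\varepsilon^{-2d/(d+2\beta)}$, and an explicit barrier attains it up to a logarithmic factor. More generally, for a compact control-to-state operator on a Hilbert space and the worst convex state constraint, the optimal parameter has the order of the Bernstein dimension of the operator, provided this dimension grows regularly with an exponent below $2$. Finally, for a family of Poisson problems we consider barrier schemes that do not depend on the desired state. To reach control error $\eta$, they need a worst-case Riemannian length, the usual measure for the number of short steps, of order at least $\eta^{-d/4}$. This is attained up to a factor $\sqrt{\ln(1/\eta)}$.

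**Key words.** optimal control, state constraints, self-concordance, lower bounds, Bernstein widths

## 1. Introduction

We study the limits of the interior point approach of Kruse and Ulbrich [7] to the problem

$$\min_{(y,u)\in Y\times U}\ Q(y,u)+\frac\alpha2\|u\|_U^2\quad\text{s.t.}\quad y\ge y_a\ \text{in }\overline\Omega,\qquad Ay+Bu=g.\tag{P}$$

We keep their setting. The domain $\Omega\subset\mathbb R^d$ is bounded and satisfies the cone condition, $U$ is a Hilbert space, and $Y\hookrightarrow C^{0,\beta}(\overline\Omega)$ and $Z$ are Banach spaces. The data are $\alpha>0$, a continuous convex quadratic $Q$, an obstacle $y_a\in C^{0,\beta}(\overline\Omega)$, an invertible $A\in\mathcal L(Y,Z)$, $B\in\mathcal L(U,Z)$, and $g\in Z$. We write $y(u)$ for the state, $\hat j$ for the reduced objective, and $\bar u$ for the optimal control. Some $u^\circ$ satisfies $y(u^\circ)\ge y_a+\tau^\circ$ with $\tau^\circ>0$, and $D_j:=\{\hat j<\hat j(u^\circ)+1\}$.

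Function space interior point methods commonly use integral barriers and do not rely on self-concordance; see [19] and, for recent complexity results with first-order inner solvers, [1]. Following an idea of Tunçel and Nemirovski [20], the method of [7] enlarges the feasible set slightly and constructs a self-concordant barrier for the larger set. This suggests the following quantity. Let $\vartheta(\varepsilon)$ be the infimum of the parameters of all self-concordant barriers for all open convex sets $D$ with

$$\{u\in D_j: y(u)\ge y_a\}\subset D\subset\{u\in U: y(u)\ge y_a-\varepsilon\}.\tag{1.1}$$

Applied with the obstacle $y_a-\varepsilon/2$, Lemma 3.12 and Corollary 3.21 of [7] give $\vartheta(\varepsilon)=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$. For the Poisson equation one can also impose the constraint at the nodes of a uniform mesh. This gives the orders $\varepsilon^{-2/3}$, $\varepsilon^{-2}$, and $\varepsilon^{-6}$ for $d=1,2,3$. We prove the following.

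- For distributed Poisson control with $d\le3$ and an active $H^2$ obstacle, $\vartheta(\varepsilon)\asymp\varepsilon^{-d/2}$ (Theorem 3.2).
- For $0<\beta<1$, the worst-case order in the class (P) is $\varepsilon^{-2d/(d+2\beta)}$ (Theorem 3.3). A patchwise version of the smoothed minimum of [7] attains it up to a logarithmic factor (Theorem 3.6).
- Let $T$ be a compact operator on a Hilbert space, and let $n_T(\varepsilon)$ be the largest dimension of a subspace on which $\|Tu\|\ge\varepsilon\|u\|$. Under a growth condition with exponent below $2$, the optimal parameter for the worst convex constraint on $Tu$ has order $n_T(\varepsilon)$ (Theorem 2.11). Consequently, for $p<2$, this parameter has order $\varepsilon^{-p}$ if and only if the metric entropy of $T$ does (Corollary 2.12).
- For a Poisson test problem, we allow the barrier to change arbitrarily during the run, but not to depend on the desired state. The least worst-case Riemannian length for control error $\eta$ lies between $c\eta^{-d/4}$ and $C\eta^{-d/4}\sqrt{\ln(1/\eta)}$ (Theorems 4.2 and 4.3).

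The third result is an infinite-dimensional counterpart of the theorem of Nesterov and Nemirovski [14] that the worst convex set in $\mathbb R^n$ needs a parameter of order $n$. Lower bounds for prescribed finite-dimensional sets are given in [14, Proposition 2.3.6], [3], and [17]. In (1.1) the set is not prescribed, and a relaxation can remove all corners. To our knowledge, no matching bounds in terms of $\varepsilon$ were known for (1.1).

Our lower bounds do not restrict long steps with line search. The barriers of optimal order are existence results, and we make no claim about the cost of evaluating them.

Section 2 develops the theory for general operators, section 3 applies it to (P), and section 4 treats the test problem.

## 2. Barriers for relaxed constraints in Hilbert spaces

Throughout this section we work under the following assumption.

**Assumption 2.1.** $U$ is a real Hilbert space with open unit ball $\mathbb B$, $X$ is a real Banach space, and $T\in\mathcal L(U,X)$ is compact and nonzero.

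We write $x^-:=\max\{0,-x\}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Preliminaries

As in [7], a *self-concordant barrier function* for an open convex set $D$ is a convex, thrice Fréchet differentiable $f:D\to\mathbb R$ that tends to $+\infty$ at $\partial D$ and satisfies $f'''[h,h,h]\le2f''[h,h]^{3/2}$. We call it a *$\vartheta$-barrier*, $\vartheta\ge1$, if it is also self-bounded: $f'[h]^2\le\vartheta f''[h,h]$.

We use the following facts; see [7, section 2] and [14]. Parameters add under sums and are preserved by affine substitutions. The function $-\ln(1-\|u\|^2)$ is a $1$-barrier for $\mathbb B$. Self-boundedness is equivalent to concavity of $e^{-f/\vartheta}$. With $\|h\|_{f''}:=f''[h,h]^{1/2}$, we have

$$|f'''[h_1,h_2,h_3]|\le2\|h_1\|_{f''}\|h_2\|_{f''}\|h_3\|_{f''}.\tag{2.1}$$

We also need three finite-dimensional results.

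- **(F1)** Every nonempty bounded open convex subset of $\mathbb R^\ell$ has a $C\ell$-barrier [14, section 2.5].
- **(F2)** If $f(x,y)$ is a $\vartheta$-barrier for a bounded set, then $\min_yf(x,y)$ is a $\vartheta$-barrier for its projection; see [6, Proposition 13.11].
- **(F3)** Let $f$ be self-concordant on $\mathbb R^\ell$ with positive definite Hessian. Its Legendre transform is finite exactly on the range of $f'$ and is a self-concordant barrier function for this open convex set [14, section 2.4].

**Definition 2.2.** For a convex set $K\subset X$ that meets $T(\mathbb B)$, let $\vartheta_T(K,\varepsilon)$ be the infimum of all $\vartheta$ such that some open convex set $D$ with

$$\{u\in\mathbb B:Tu\in K\}\subset D\subset\{u\in U:\operatorname{dist}(Tu,K)\le\varepsilon\}$$

has a $\vartheta$-barrier. We set $\vartheta_T(\varepsilon):=\sup_K\vartheta_T(K,\varepsilon)$.

**Definition 2.3.** Let $t>0$.

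- The *Bernstein dimension* $n_T(t)$ is the largest dimension of a subspace of $U$ on which $\|Tu\|\ge t\|u\|$.
- The *Kolmogorov dimension* $k_T(t)$ is the least dimension of a subspace $X_0\subset X$ with $\operatorname{dist}(Tu,X_0)\le t\|u\|$ for all $u$.
- The *metric entropy* $H_T(t)$ is the logarithm of the least number of closed balls of radius $t$ that cover $T(\mathbb B)$.

All three functions are nonincreasing and vanish for $t>\|T\|$. The next lemma is classical; cf. [10].

**Lemma 2.4.** *We have $n_T(6t)\le H_T(t)\le3\sum_{i\ge-2}k_T(2^it)$.*

*Proof.* Let $n:=n_T(6t)$. Then $T(\mathbb B)$ contains an open ball of radius $6t$ in an $n$-dimensional subspace. A ball of radius $t$ meets this subspace in a set of diameter at most $2t$. By comparison of volumes, at least $3^n$ balls are needed.

For the second inequality, let $X_0$ realize $k:=k_T(t/4)$. Consider the points of $T(\mathbb B)$ in one ball of radius $2t$. Their nearest points in $X_0$ form a set of diameter at most $9t/2$, which can be covered by $13^k$ balls of radius $3t/4$. Hence $H_T(t)\le H_T(2t)+k\ln13$. Iteration yields the assertion. ∎

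### 2.2. A lower bound that is stable under relaxation

It has been known since the work of Nemirovskii and Semenov [12] that the positive cone of $\ell^2$ obstructs uniformly smooth approximation. We obtain a quantitative version for barriers by applying Lindeberg's replacement argument to a Moreau envelope.

**Lemma 2.5.** *Let $D\subset\mathbb R^n$ be open and convex with $\{0,1\}^n\subset D$, and suppose that $\sum_ix_i^-\le n/32$ for all $x\in D$. Then every $\vartheta$-barrier $b$ for $D$ satisfies $\vartheta\ge2^{-29}n$.*

*Proof.* The function $F(x):=b(x)-\ln(4n-|x|^2)$ is a $(\vartheta+1)$-barrier for a bounded set. We add a constant so that its minimum is $F(x^*)=0$. Set $\kappa:=2^{-12}$ and

$$G(x):=\min_z\Big(F(z)+\frac\kappa2|x-z|^2\Big),\qquad x\in\mathbb R^n.$$

The minimizer $z(x)$ solves $F'(z)=\kappa(x-z)$. Its derivative is $J=\kappa(F''(z)+\kappa I)^{-1}$, and $G''=\kappa(I-J)$. One more differentiation gives $G'''[h,h,h]=F'''[Jh,Jh,Jh]$. Since $\kappa^2\lambda/(\lambda+\kappa)^2\le\kappa/4$ for $\lambda\ge0$, we have $F''[Jh,Jh]\le\kappa|h|^2/4$. Therefore

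$$|G'''(x)[h,h,h]|\le\tfrac14\kappa^{3/2}|h|^3.$$

Let $\xi,\xi'$ be independent random vectors with independent coordinates. Each $\xi_i$ is uniform on $\{0,1\}$. Each $\xi_i'$ takes the values $-\frac12,\frac12,\frac32$ with probabilities $\frac18,\frac34,\frac18$. Both have mean $\frac12$ and variance $\frac14$, and their third absolute central moments are $\frac18$ and $\frac14$. We replace one coordinate at a time and expand to second order about $\frac12$. This gives

$$|\mathbb EG(\xi)-\mathbb EG(\xi')|\le n\cdot\tfrac16\cdot\tfrac14\kappa^{3/2}\cdot\tfrac38=2^{-24}n.$$

The function $\sum_ix_i^-$ is $\sqrt n$-Lipschitz and has expectation $n/16$ at $\xi'$. Thus $\mathbb E\operatorname{dist}(\xi',D)\ge\sqrt n/32$. From $G\ge\frac\kappa2\operatorname{dist}(\cdot,D)^2$ we get $\mathbb EG(\xi')\ge2^{-23}n$, and hence $\mathbb EG(\xi)\ge2^{-24}n$.

On the other hand, let $x\in\{0,1\}^n$, $t:=2^{-8}$, and $z:=x+t(x^*-x)$. Concavity of $e^{-F/(\vartheta+1)}$ implies $F(z)\le(\vartheta+1)\ln(1/t)\le16\vartheta$. Since $|x^*-x|\le3\sqrt n$, we obtain

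$$G(x)\le16\vartheta+\tfrac92\kappa t^2n\le16\vartheta+2^{-25}n.$$

It follows that $16\vartheta\ge2^{-25}n$. ∎

### 2.3. Two constructions of barriers

The first lemma is essentially [13, Theorem 5.1.4].

**Lemma 2.6.** *Let $F\ge0$ be a self-concordant barrier function, and let $\{F<M\}$ be nonempty. Then $-(1+M)\ln(M-F)$ is a $(1+M)$-barrier for $\{F<M\}$.*

*Proof.* The barrier property and self-boundedness are clear. Let $\psi:=-\ln(M-F)$, $a:=|F'[h]|/(M-F)$, and $s:=(F''[h,h]/(M-F))^{1/2}$. Then $\psi''[h,h]=a^2+s^2$ and

$$\psi'''[h,h,h]\le2\big(a^3+\tfrac32as^2\big)+2\sqrt M\,s^3\le2\sqrt{1+M}\,(a^2+s^2)^{3/2}.$$

The last step uses the Cauchy–Schwarz inequality and $(a^3+\frac32as^2)^2+s^6\le(a^2+s^2)^3$. Hence $(1+M)\psi$ is self-concordant. ∎

The second construction is the entropic barrier of Bubeck and Eldan [4], with a Gaussian weight in some or all directions.

**Lemma 2.7.** *Let $q\ge0$ be a quadratic form on $\mathbb R^\ell$, and let $\nu$ be a positive multiple of $e^{-q(x)}dx$. Let $S$ be closed and convex with nonempty interior, and suppose that $f(\theta):=\ln\int_Se^{\theta\cdot x}d\nu(x)$ is finite for all $\theta$. Then the Legendre transform $F$ of $f$ is a self-concordant barrier function for a subset of $S$. Moreover:*

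1. *$F\ge-\ln\nu(S)$.*
2. *If $W=-W$, $\nu(W)>0$, and $x+W\subset S$, then $F(x)\le q(x)-\ln\nu(W)$.*
3. *If $\nu$ is a probability measure, then $F-q$ is nonnegative and convex.*

*Proof.* The gradient of $f$ is the mean of a log-concave probability measure on $S$. The second and third derivatives are its central moments. A centered real log-concave random variable $\zeta$ satisfies $\mathbb E\zeta^3\le2(\mathbb E\zeta^2)^{3/2}$ by [4]. Thus $f$ is self-concordant, and (F3) applies.

Assertion 1 is the inequality $F\ge-f(0)$. For assertion 2, we integrate only over $x+W$ and pair $w$ with $-w$. This gives $e^{f(\theta)}\ge e^{\theta\cdot x-q(x)}\nu(W)$ for all $\theta$.

In assertion 3, $\nu$ is Gaussian with covariance $\Sigma:=(q'')^{-1}$, and $f(\theta)=\frac12\theta\cdot\Sigma\theta+\ln\nu(S-\Sigma\theta)$. The last term is nonpositive and, by log-concavity of $\nu$, concave. Hence $F\ge q$ and $F''=(f'')^{-1}\succeq q''$. ∎

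### 2.4. Widths and small ball probabilities

We use Pisier's theorem on regular ellipsoids [18, Theorem 7.13] in the following form. For $0<\rho<2$ there is a constant $C$ such that every $N$-dimensional normed space $E$ carries a Euclidean norm $|\cdot|_*$ with two properties.

- **(P1)** For every $t>0$ there is a subspace $E'$ of dimension at most $CNt^{-\rho}$ with $\operatorname{dist}_E(v,E')\le t|v|_*$ for all $v\in E$.
- **(P2)** On some subspace of codimension less than $N/4$, we have $|v|_*\le C\|v\|_E$.

These are the bounds $C(N/k)^{1/\rho}$ for the $k$th Kolmogorov number of the identity $(E,|\cdot|_*)\to E$ and for the $k$th Gelfand number of its inverse. The halving argument below is a standard device; cf. [11, 18].

**Lemma 2.8.** *Let $0<r<2$, $\varepsilon>0$, and $m\in\mathbb N$ satisfy $n_T(t)\le m(\varepsilon/t)^r$ for $0<t\le\varepsilon$. Let $V\subset U$ be a finite-dimensional subspace on which $T$ is injective. Then there is an orthogonal decomposition $V=V_0\oplus V_1$ with $\dim V_0<4m$ and*

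$$k_{T|V_1}(t)+H_{T|V_1}(t)\le Cm(\varepsilon/t)^r\qquad\text{for all }t>0,$$

*where $C$ depends only on $r$.*

*Proof.* Fix $\rho\in(r,2)$. We may assume $N:=\dim V\ge4m$. We apply Pisier's theorem to $V$ with the norm $\|Tv\|$ and diagonalize $|\cdot|_*$ in an orthonormal basis of $V$. This gives $a>0$ and an orthogonal decomposition $V=V'\oplus V''$ with $\dim V'=\lceil N/2\rceil$ such that $|v|_*\ge a\|v\|$ on $V'$ and $|v|_*\le a\|v\|$ on $V''$.

Intersecting $V'$ with the subspace from (P2) shows $n_T(a/C)>N/4$. By assumption, $n_T(\varepsilon(4m/N)^{1/r})\le N/4$. Hence $a\le C\varepsilon(m/N)^{1/r}$, and (P1) yields

$$k_{T|V''}(t)\le CN(\varepsilon/t)^\rho(m/N)^{\rho/r}\qquad\text{for all }t>0.\tag{2.2}$$

We repeat this step on $V'$ until a space $V_0$ of dimension less than $4m$ remains. Let $N_i$ be the successive values of $N$, let $V_i''$ be the spaces split off, and let $V_1$ be their sum. Note that $N_{i+1}\le\frac23N_i$.

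Fix $t>0$, and set $n:=m(\varepsilon/t)^r$, $x_i:=N_i/n$, and $\gamma:=\frac12(\frac1r-\frac1\rho)$. The spaces $T(V_i'')$ with $x_i\le1$ have total dimension at most $3n$, and we include them completely in the approximating subspace. For $x_i>1$ we use (2.2) with accuracy $t_i:=ctx_i^{-\gamma}$, where $c=c(r)$ is so small that $\sum_it_i\le t$. This requires at most

$$Cnx_i^{1+\gamma\rho-\rho/r}=Cnx_i^{-\gamma\rho}$$

dimensions. Summation gives $k_{T|V_1}(t)\le Cn$. The entropy bound follows from Lemma 2.4. ∎

The next lemma is a finite-dimensional form of results of Kuelbs and Li [8] and Li and Linde [9]. We include the argument because the constant must not depend on the dimension.

**Lemma 2.9.** *Let $V\subset U$ be finite-dimensional, and let $\xi$ be a standard Gaussian vector in $V$. Suppose that $H_{T|V}(t)\le C_0m(\varepsilon/t)^r$ for all $t>0$, where $0<r<2$ and $m\ge1$. Then*

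$$\mathbb P(\|T\xi\|\le\varepsilon\sqrt m)\ge e^{-Cm},$$

*where $C$ depends only on $C_0$ and $r$.*

*Proof.* Set $W_\delta:=\{v\in V:\|Tv\|\le\delta\varepsilon\sqrt m\}$, $\phi(\delta):=-\ln\mathbb P(\xi\in W_\delta)$, and $\sigma:=2r/(2-r)$. Since $V$ is finite-dimensional,

$$M:=\max\Big\{1,\sup_{0<\delta\le1}\delta^\sigma\phi(\delta)/m\Big\}<\infty.$$

Let $\delta\le\frac12$ and $\lambda:=\sqrt{2Mm}\,\delta^{-\sigma/2}$. Then $\mathbb P(\xi\in W_\delta)\ge e^{-\lambda^2/2}$. The Gaussian isoperimetric inequality therefore gives $\mathbb P(\xi\in W_\delta+\lambda(\mathbb B\cap V))\ge\frac12$.

The set in this event is covered by $\exp H_{T|V}(\delta\varepsilon\sqrt m/\lambda)$ sets of the form $S=\{v\in V:\|Tv-y\|\le2\delta\varepsilon\sqrt m\}$. As $\frac12S+\frac12(-S)\subset W_{2\delta}$, log-concavity shows that each of them has probability at most $e^{-\phi(2\delta)}$. Using $r(1+\sigma/2)=\sigma$, we obtain

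$$\phi(2\delta)\le\ln2+C_0m(2M)^{r/2}\delta^{-\sigma}.$$

Thus $M\le1+2^\sigma C_0(2M)^{r/2}$. Since $r<2$, this bounds $M$. Finally, $\phi(1)\le Mm$. ∎

### 2.5. The optimal parameter

**Definition 2.10.** For fixed $r\in(0,2)$ we set $n_T^*(\varepsilon):=1+\sup_{0<t\le1}t^rn_T(t\varepsilon)$.

The definition implies $n_T^*(\varepsilon/L)\le L^rn_T^*(\varepsilon)$ for $L\ge1$.

**Theorem 2.11.** *Let Assumption 2.1 hold, and let $0<r<2$. There is a constant $C$, depending only on $r$, such that for all $\varepsilon>0$*

$$2^{-29}\,n_T(64\varepsilon)\le\vartheta_T(\varepsilon)\le C\,n_T^*(\varepsilon)\qquad\text{and}\qquad k_T(\varepsilon)\le C\,n_T^*(\varepsilon).$$

*In particular, if $n_T(t\varepsilon)\le C_0t^{-r}n_T(\varepsilon)$ for all $t\in(0,1]$ and all small $\varepsilon$, then $\vartheta_T(\varepsilon)\asymp n_T(\varepsilon)$ as $\varepsilon\to0$.*

*Proof. Part I. The lower bound.* Let $n:=n_T(64\varepsilon)\ge1$, and let $e_1,\dots,e_n$ be an orthonormal basis of a corresponding subspace. Set

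$$\iota(x):=\frac1{2\sqrt n}\sum_ix_ie_i,\qquad K:=T\iota([0,1]^n).$$

If $D$ is as in Definition 2.2, then $\iota^{-1}(D)$ contains $[0,1]^n$. Each $x\in\iota^{-1}(D)$ has Euclidean distance at most $\sqrt n/32$ from this cube, so $\sum_ix_i^-\le n/32$. Lemma 2.5 applies.

*Part II. The upper bounds.* We may assume that $m:=\lceil n_T^*(\varepsilon)\rceil$ is finite.

*Part a. Reduction.* By compactness, there is an orthogonal projection $P$ onto a finite-dimensional space $V$ with $\|T(I-P)\|\le\varepsilon$. Passing to the orthogonal complement of $V\cap\ker T$ in $V$ does not change $TP$, so we may assume that $T$ is injective on $V$. Lemma 2.8 provides $V=V_0\oplus V_1$ and a subspace $X_1$ of dimension at most $Cm$ with $\operatorname{dist}(Tv,X_1)\le\varepsilon\|v\|$ on $V_1$. Set $X_0:=X_1+T(V_0)$ and $\ell:=\dim X_0$. Then $k_T(2\varepsilon)\le\ell\le Cm$.

*Part b. The residual.* Define

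$$W:=\{(v,y)\in V_1\times X_0:\|Tv-y\|\le\varepsilon\}.$$

Let $\nu$ be the product of the centered Gaussian measure on $V_1$ with covariance $I/m$ and Lebesgue measure on $X_0$. We normalize the latter so that a ball of radius $6\varepsilon$ has measure $1$. For fixed $v$, the fiber of $3W$ has diameter at most $6\varepsilon$. Hence $\nu(3W)\le1$. Since $2W$ contains $\{\|Tv\|\le\varepsilon\}\times\{\|y\|\le\varepsilon\}$, Lemmas 2.8 and 2.9 give

$$\nu(2W)\ge e^{-Cm}6^{-\ell}.$$

On $3W$ we have $\|y\|\le\|Tv\|+3\varepsilon$, so all exponential moments are finite. We apply Lemma 2.7 with $S=3W$ and $q=\frac m2\|v\|^2$. Because $W+2W=3W$, we obtain a self-concordant barrier function $F\ge0$ for a subset of $3W$ and a number $M\le Cm$ such that

$$F(v,y)\le\frac m2-\ln\nu(2W)<M\qquad\text{for all }(v,y)\in W\text{ with }\|v\|\le1.\tag{2.3}$$

*Part c. The barrier.* Given $K$, set

$$K_0:=\{y\in X_0:\operatorname{dist}(y,K)<3\varepsilon,\ \|y\|<\|T\|+3\varepsilon\}.$$

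Let $b_0$ be the barrier for $K_0$ from (F1), with $b_0:=0$ if $\ell=0$. For $v=v_0+v_1\in V$ and $y\in X_0$, define

$$\tilde b(v,y):=-(1+M)\ln\big(M-F(v_1,y-Tv_0)\big)+b_0(y)-\ln(1-\|v\|^2).$$

By Lemma 2.6 and (F2),

$$b(u):=\min_y\tilde b(Pu,y)-\ln(1-\|u\|^2)$$

is a $Cm$-barrier for its domain $D$.

Let $u\in\mathbb B$ satisfy $Tu\in K$, and write $Pu=v_0+v_1$. Choose $y_1\in X_1$ with $\|Tv_1-y_1\|\le\varepsilon$, and put $y:=Tv_0+y_1$. Then $\|Tu-y\|\le2\varepsilon$, so $y\in K_0$. By (2.3), $u\in D$. This also shows that the sets used above are nonempty.

Conversely, for $u\in D$ there is $y\in K_0$ with $\|TPu-y\|\le3\varepsilon$. Hence $\operatorname{dist}(Tu,K)\le7\varepsilon$. We conclude that $\vartheta_T(7\varepsilon)\le Cm$. The inequality after Definition 2.10 removes the factors $2$ and $7$. ∎

The barrier $b$ has a bounded domain and satisfies $b''\succeq2I$. It is therefore nondegenerate, as the methods of [7, section 2.4] require.

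**Corollary 2.12.** *Let $0<p<2$. As $\varepsilon\to0$,*

$$\vartheta_T(\varepsilon)=O(\varepsilon^{-p})\iff H_T(\varepsilon)=O(\varepsilon^{-p}),$$

$$\vartheta_T(\varepsilon)\asymp\varepsilon^{-p}\iff H_T(\varepsilon)\asymp\varepsilon^{-p}.$$

*Proof.* Fix $r\in(p,2)$. If either function is $O(\varepsilon^{-p})$, then Theorem 2.11 or Lemma 2.4 gives $n_T(t)\le Ct^{-p}$ for all $t>0$. Hence $n_T^*(\varepsilon)\le1+C\varepsilon^{-p}$. It follows that $\vartheta_T(\varepsilon)=O(\varepsilon^{-p})$ and that $k_T(t)\le Ct^{-p}$ for all $t>0$. Lemma 2.4 then yields $H_T(\varepsilon)=O(\varepsilon^{-p})$.

In this situation we have, for all $J\in\mathbb N$ and $s\in(0,1)$,

$$H_T(\varepsilon)\le CJ\,n_T^*(\varepsilon)+C2^{-Jp}\varepsilon^{-p},\qquad n_T^*(\varepsilon)\le1+n_T(s\varepsilon)+Cs^{r-p}\varepsilon^{-p}.$$

Suppose that $\vartheta_T$ or $H_T$ is also at least $c\varepsilon^{-p}$. Theorem 2.11, or the first inequality with $J$ large, gives $n_T^*(\varepsilon)\ge c\varepsilon^{-p}$. The second inequality with $s$ small gives $n_T(\varepsilon)\ge c\varepsilon^{-p}$ for small $\varepsilon$. Both lower bounds follow. ∎

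**Example 2.13.** Beyond power laws, the entropy can overestimate the parameter. Let $T$ map $L^2$ data on the unit circle to their harmonic extension on the disk of radius $\frac12$, equipped with the maximum norm. The $k$th Fourier mode is damped by $2^{-|k|}$. Therefore $\vartheta_T(\varepsilon)\asymp n_T(\varepsilon)\asymp\ln(1/\varepsilon)$, whereas $H_T(\varepsilon)\asymp\ln^2(1/\varepsilon)$.

## 3. Application to state constrained optimal control

Let $z$ be the unconstrained minimizer of $\hat j$. For an equivalent Hilbert norm, given by a multiple of $\hat j''$, we have $D_j=z+\mathbb B$. Hence $\vartheta(\varepsilon)=\vartheta_T(K,\varepsilon)$ with

$$X=C(\overline\Omega),\qquad T=-A^{-1}B,\qquad K=\{y:y\ge y_a-y(z)\}.$$

### 3.1. A lower bound for a fixed obstacle

The following bound holds even if the violation is measured only in $L^1$.

**Lemma 3.1.** *Let $s>d/2$, and let $\omega\subset\Omega$ be an open cube. Assume that some feasible $u^*\in D_j$ satisfies $y(u^*)=y_a$ on $\omega$. Assume also that there is a linear map $R:C_c^\infty(\omega)\to U$ with $TRy=y$ and $\|Ry\|\le C\|y\|_{H^s(\mathbb R^d)}$.*

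*Let $\varepsilon$ be small. If $D$ contains all feasible points of $D_j$ and $\int_\Omega(y(u)-y_a)^-dx\le\varepsilon$ on $D$, then every $\vartheta$-barrier for $D$ has $\vartheta\ge c\varepsilon^{-d/s}$. In particular, $\vartheta(\varepsilon)\ge c\varepsilon^{-d/s}$.*

*Proof.* Divide $\omega$ into $n$ cubes of side $h\le1$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$ and $\int\varphi=1$. Let $\varphi_i$ be its copy of the same height on the $i$th cube, and set

$$\iota(x):=u^*+\frac{32\varepsilon}{|\omega|}R\sum_ix_i\varphi_i.$$

For $x\in[0,1]^n$ we have $\|\sum_ix_i\varphi_i\|_{H^s}\le Ch^{-s}$. This is clear for integer orders and follows for the others from the interpolation inequality. Since $D_j$ is open, we can choose $h\asymp\varepsilon^{1/s}$ such that $\iota([0,1]^n)\subset D_j$. These controls are feasible and hence lie in $D$.

If $\iota(x)\in D$, then the violation on $\omega$ satisfies $\frac{32\varepsilon}n\sum_ix_i^-\le\varepsilon$. Lemma 2.5 yields $\vartheta\ge2^{-29}n\ge c\varepsilon^{-d/s}$. ∎

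### 3.2. The optimal orders

**Theorem 3.2.** *Let $d\le3$, and let $\Omega$ be convex or of class $C^2$. Consider (P) with $Y=H^2(\Omega)\cap H_0^1(\Omega)$, $U=Z=L^2(\Omega)$, $A=-\Delta$, $B=-I$, $g=0$, and $y_a\in H^2(\Omega)$. If the optimal state touches $y_a$ at some point of $\Omega$, then*

$$\vartheta(\varepsilon)\asymp\varepsilon^{-d/2}\qquad\text{as }\varepsilon\to0.$$

*Proof. Upper bound.* By the theorem of Birman and Solomjak [2], the unit ball of $H^2(\Omega)$ has metric entropy $O(\varepsilon^{-d/2})$ in $C(\overline\Omega)$. Since $d/2<2$, Corollary 2.12 applies.

*Lower bound.* We use Lemma 3.1 with $s=2$ and $R=-\Delta$, so it remains to find $u^*$. Let $w:=y(\bar u)-y_a\ge0$ vanish at $x_0\in\Omega$. Let $B_\rho$ be a small ball about $x_0$, and set $a_\rho:=\|\nabla^2w\|_{L^2(B_\rho)}$.

The Bramble–Hilbert lemma gives an affine function $l$ with $|w-l|\le e:=C\rho^{2-d/2}a_\rho$ on $B_\rho$. Then $l\ge-e$ on $B_\rho$ and $l(x_0)\le e$. Reflection about $x_0$ shows $l\le3e$, so $0\le w\le4e$. Thus $\|w\|_{L^2(B_\rho)}\le C\rho^2a_\rho$ and, by interpolation, $\|\nabla w\|_{L^2(B_\rho)}\le C\rho a_\rho$.

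Let $\chi$ be a standard cutoff function for $B_\rho$ with $0\le\chi\le1$ and $\chi=1$ on $B_{\rho/2}$. Then $\|\chi w\|_{H^2}\le Ca_\rho\to0$ as $\rho\to0$. The state

$$y(\bar u)-\chi w=y_a+(1-\chi)w$$

is feasible and equals $y_a$ on $B_{\rho/2}$. For small $\rho$, its control lies in $D_j$. ∎

**Theorem 3.3.** *Let $0<\beta\le1$ and $p:=2d/(d+2\beta)$. Every instance of (P) satisfies $\vartheta(\varepsilon)=O(\varepsilon^{-p})$. For every $d$ and every $\beta<1$, there is an instance with $\vartheta(\varepsilon)\asymp\varepsilon^{-p}$.*

*Proof.* Carl, Heinrich, and Kühn [5] showed that a bounded operator from a Hilbert space into $C^{0,\beta}(\overline\Omega)$ has dyadic entropy numbers $O(n^{-1/2-\beta/d})$ as a map into $C(\overline\Omega)$. This means $H_T(\varepsilon)=O(\varepsilon^{-p})$, and Corollary 2.12 applies.

For the example, take $\Omega=(0,1)^d$, $s=\beta+d/2$, and $Y=Z=U=H^s(\Omega)\hookrightarrow C^{0,\beta}(\overline\Omega)$. Let $A=I$, $B=-I$, $u^\circ\equiv1$, and let $g$, $Q$, and $y_a$ vanish. Lemma 3.1 applies with $u^*=0$, and $d/s=p$. ∎

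**Remark 3.4.** Assumption 2.33 of [7] requires self-boundedness only of the summand $b$ in the barrier problem, and its constant $\vartheta_b$ can be $1$. This does not circumvent the lower bounds. The function $\hat j/\mu$ is $(C/\mu)$-self-bounded on $D_j$. Hence, if $\hat j/\mu+b$ is a self-concordant barrier function for a set $D\subset D_j$ satisfying (1.1), then $C/\mu+\vartheta_b\ge\vartheta(\varepsilon)$. For the logarithmic objective of [7], the same holds with its weight $C_j$ in place of $C$.

For control constraints, even a relaxation of fixed size admits no barrier with finite parameter.

**Corollary 3.5.** *Let $D\subset L^2(\Omega)$ be open and convex and contain all $u$ with $0\le u\le1$. If $\int_\Omega u^-dx\le|\Omega|/32$ on $D$, then $D$ has no $\vartheta$-barrier for any finite $\vartheta$.*

*Proof.* Partition $\Omega$ into $n$ sets of equal measure, restrict the barrier to the corresponding step functions, and apply Lemma 2.5. Then let $n\to\infty$. ∎

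### 3.3. An explicit barrier

We normalize $D_j=\mathbb B$ and let $0<\beta\le1$ and $p=2d/(d+2\beta)$. Let $L$ satisfy $|Tv(x)-Tv(x')|\le L\|v\||x-x'|^\beta$. For $\tau\in(0,\frac12)$ set

$$h:=\tau^{2/(d+2\beta)},\qquad\kappa:=L(4h)^\beta/\tau.$$

Choose an $h$-net $x_1,\dots,x_n$ of $\overline\Omega$ with $n\le Ch^{-d}$, and put $\omega_i:=\Omega\cap B_{2h}(x_i)$. We apply the smoothed minimum of [7] on each patch:

$$B_i(u):=\tau-\tau\ln\Big(\frac1{|\omega_i|}\int_{\omega_i}e^{-(y(u)-y_a)/\tau}dx\Big).$$

**Theorem 3.6.** *The function*

$$b(u):=-3\sum_{i=1}^n\ln B_i(u)-3(1+\kappa^2)\ln(1-\|u\|^2)$$

*is a $C\tau^{-p}$-barrier, and its domain satisfies (1.1) with $\varepsilon=C\tau\ln(1/\tau)$. In terms of $\varepsilon$, its parameter is $O(\varepsilon^{-p}\ln^p(1/\varepsilon))$.*

*Proof.* By [7, Lemma 3.10], $B_i''[v,v]=-\tau\,\mathbb E\zeta^2$ and $B_i'''[v,v,v]=\tau\,\mathbb E\zeta^3$. Here $\zeta=(Tv-\mathbb E\,Tv)/\tau$, and the expectation refers to a probability measure on $\omega_i$. Since $|\zeta|\le\kappa\|v\|$, we have $|B_i'''|\le-\kappa\|v\|B_i''$. Here and below, all derivatives are taken in the direction $v$.

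The computation in Lemma 2.6 shows that $\psi_i:=-\ln B_i$ satisfies

$$\psi_i'''\le2(\psi_i'')^{3/2}+\kappa\|v\|\psi_i''.$$

For $\Psi:=b/3$, the term for the ball ensures $\Psi''\ge\kappa^2\|v\|^2$. Summation gives $\Psi'''\le3(\Psi'')^{3/2}$, so $3\Psi$ is self-concordant. Since the $B_i$ are concave, the parameter is $3(n+1+\kappa^2)\le C\tau^{-p}$.

Feasible controls satisfy $B_i\ge\tau>0$. Conversely, let $u$ lie in the domain of $b$, let $x\in\Omega$, and choose $i$ with $|x-x_i|\le h$. For $\rho:=\tau^{1/\beta}\le h$, the set $\Omega\cap B_\rho(x)\subset\omega_i$ has measure at least $c\rho^d$ by the cone condition. On this set, $y(u)-y_a$ varies by at most $C\tau$. Therefore

$$0<B_i(u)\le(y(u)-y_a)(x)+C\tau\ln(1/\tau).\qquad∎$$

## 4. Short steps for a test problem

A method can exploit the uniform convexity of $\hat j$ and change its barrier as it proceeds. We now determine how much this can gain.

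Let $\Omega=(0,1)^d$ with $d\le3$, and use the state equation of Theorem 3.2 with $Q=\frac12\|y-y_d\|_{L^2}^2$. Fix $\alpha>0$ and a smooth obstacle $y_a\le0$ that is negative on $\partial\Omega$ and zero on a cube $\omega\subset\Omega$. The state $\prod_i\sin(\pi x_i)$ is strictly feasible. The desired state $y_d$ ranges over the unit ball of $L^\infty(\Omega)$.

We use the equivalent norm $\|u\|^2:=\alpha\|u\|_{L^2}^2+\|Tu\|_{L^2}^2$. Up to a constant, $\hat j(u)=\frac12\|u-z\|^2$, where $z$ depends linearly on $y_d$.

**Definition 4.1.** A *barrier scheme* consists of a starting point $u_0$, which may depend affinely on $y_d$, and pairs $(\mu_k,b_k)$, $1\le k\le N$, which do not depend on $y_d$. Here $\mu_k>0$, $b_k$ is convex, and $f_k:=\hat j/\mu_k+b_k$ is a self-concordant barrier function for an open convex set $D_k\subset U$.

Let $u_k$ be the minimizer of $f_k$. Let $\ell_k\in[0,\infty]$ be the infimum of $\int\|\gamma'\|_{f_k''(\gamma)}$ over all $C^1$ curves in $D_k$ from $u_{k-1}$ to $u_k$. The *length* of the scheme is $\sup_{y_d}\sum_k\ell_k$. We denote by $\mathcal L(\eta)$ the infimum of the lengths of all schemes with $\|u_N-\bar u\|\le\eta$ for every $y_d$.

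No self-boundedness is required, and penalty functions with $D_k=U$ are allowed. Riemannian length is the measure of short-step complexity used by Nesterov and Todd [16]. A step of local norm at most $\frac12$ has length at most $\ln2$.

### 4.1. The lower bound

**Theorem 4.2.** *For small $\eta$, we have $\mathcal L(\eta)\ge c\eta^{-d/4}$.*

*Proof. Part I. Instances with known solutions.* Choose $\varphi,\psi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\not\equiv0$ such that $\psi\ge\varphi$ and $\Delta^2\psi\ge|\Delta^2\varphi|$ on $\operatorname{supp}\varphi$. For instance, $\psi$ can be a large multiple of $1+x_1^4$ near this support.

Divide $\omega$ into $n$ cubes of side $h$. Let $\varphi_i,\psi_i$ be the copies of $\delta h^4\varphi$ and $\delta h^4\psi$ on the $i$th cube, and let $\mathcal A:=\alpha\Delta^2+I$. Define $\lambda_i:=0$ on $\operatorname{supp}\varphi_i$ and $\lambda_i:=2|\mathcal A\psi_i|$ elsewhere. For $t\in\{0,1,2\}^n$, set

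$$y_d(t):=\sum_i\big(\mathcal A\varphi_i-t_i\mathcal A\psi_i-\lambda_i\big),\qquad\bar y(t):=\sum_{i:\,t_i=0}\varphi_i.$$

For a small $\delta>0$ independent of $h$, we have $|y_d(t)|\le1$.

The state $\bar y(t)$ is feasible. The function $\lambda:=\mathcal A\bar y(t)-y_d(t)$ is nonnegative, vanishes outside $\omega$, and satisfies $\lambda\bar y(t)=0$. At $\bar y(t)$, the derivative of the objective toward any feasible state $y$ equals $\int\lambda(y-\bar y(t))\,dx\ge0$. Hence $\bar y(t)$ is optimal.

Put $e_i:=-\Delta\varphi_i$ and $v_i:=-\Delta\psi_i$. Then

$$z(t)=z(0)-\sum_it_iv_i,\qquad\bar u(t)=\sum_{i:\,t_i=0}e_i.$$

The $e_i$ are orthogonal with a common norm $a\asymp h^{2+d/2}$, and $\|v_i\|\le Ca$. Since $a\sqrt n\asymp h^2$, we can choose $h\asymp\sqrt\eta$ with $a\sqrt n\ge18\eta$.

*Part II. Large values of $\mu_k$ give inaccurate minimizers.* The map $z\mapsto u_k$ is the inverse of $u\mapsto u+\mu_kb_k'(u)$. Its derivative is $J=(\mu_kf_k'')^{-1}$, and $0\preceq J\preceq I$. Thus $\|Jv\|_{f_k''}\le\|v\|/\sqrt{\mu_k}$. For every unit vector $e$, (2.1) gives

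$$|(u_k''(z)[v,v],e)|=\mu_k|f_k'''[Jv,Jv,Je]|\le2\|v\|^2/\sqrt{\mu_k}.$$

Define $\mu^*$ by $\sqrt{\mu^*}:=4\|v_1\|^2/a\le Ca$. Let $k_0$ be the last index with $\mu_{k_0}\ge\mu^*$, and let $k_0:=0$ if there is none.

Fix all entries of $t$ except $t_i$. As $t_i$ runs through $0,1,2$, the second difference of $(u_{k_0},e_i)/a$ has modulus at most $a/2$. The second difference of $(\bar u,e_i)/a$ equals $a$. Hence the three values $r_0,r_1,r_2$ of $(u_{k_0}-\bar u,e_i)/a$ satisfy $|r_0-2r_1+r_2|\ge a/2$, and their mean square is at least $a^2/72$. Averaging over $t$ and using Bessel's inequality, we find a $t$ with

$$\|u_{k_0}-\bar u\|\ge a\sqrt n/9.$$

*Part III. Small values of $\mu_k$ make distances long.* For this $t$, we have $\|u_N-u_{k_0}\|\ge a\sqrt n/18$. For $k>k_0$, we have $f_k''\succeq I/\mu^*$. Therefore

$$\sum_{k>k_0}\ell_k\ge\frac{a\sqrt n}{18\sqrt{\mu^*}}\ge c\sqrt n\ge c\eta^{-d/4}.\qquad∎$$

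### 4.2. A nearly optimal scheme

**Theorem 4.3.** *For small $\eta$, we have $\mathcal L(\eta)\le C\eta^{-d/4}\sqrt{\ln(1/\eta)}$.*

*Proof. The barriers.* We may assume $\tau^\circ\le1$. Set

$$u_0:=u^\circ,\qquad\varepsilon_k:=8^{-k}\tau^\circ,\qquad m_k:=\lceil\varepsilon_k^{-d/4}\rceil,\qquad\mu_k:=\varepsilon_k/m_k.$$

Let $R$ be a large constant. For $k\ge1$, choose an orthogonal projection $P_k$ onto a finite-dimensional space $V_k$ with $\|T(I-P_k)\|\le\varepsilon_k/R$. We apply Lemma 2.7 on $V_k$ with $S=\{v:Tv\ge y_a+2\varepsilon_k\}$ and the centered Gaussian measure $\nu$ with covariance $\mu_kI$. The point $P_ku^\circ$ is interior to $S$.

The function $b_k:=(F-q)\circ P_k$ is nonnegative and convex. Also, $f_k$ is a self-concordant barrier function, because it is the sum of $F\circ P_k$ and a convex quadratic.

By [2], $H_T(t)\le Cm_k(\sqrt{\varepsilon_k}/t)^{d/2}$ for all $t>0$. Lemma 2.9 gives $\nu(\{v:\|Tv\|\le\varepsilon_k\})\ge e^{-Cm_k}$. For $\|u\|\le R$ we therefore have

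$$u\in D_k\ \Rightarrow\ Tu\ge y_a+\varepsilon_k,\qquad Tu\ge y_a+4\varepsilon_k\ \Rightarrow\ b_k(u)\le Cm_k.\tag{4.1}$$

*The error.* Comparing $u_k$ with $\bar u+(4\varepsilon_k/\tau^\circ)(u^\circ-\bar u)$ yields

$$\hat j(u_k)\le\hat j(\bar u)+C\varepsilon_k,$$

with $C$ independent of $R$ and $y_d$. This also holds for $k=0$. We can thus fix $R$ such that $\|u_k\|\le R-1$ for all $k$ and $y_d$. By (4.1), $u_k$ is feasible. Uniform convexity gives $\|u_k-\bar u\|^2\le C\varepsilon_k$, so it suffices to stop at $\varepsilon_N\asymp\eta^2$.

*The length.* We have $Tu_{k-1}\ge y_a+8\varepsilon_k$. For $s:=c\varepsilon_k$ with $c$ small, the second part of (4.1) therefore applies to $u_{k-1}$ and to $\hat u:=u_{k-1}+s(u_{k-1}-u_k)$. Since $\hat j(\hat u)\le\hat j(\bar u)+C\varepsilon_k$ and $f_k(u_k)\ge\hat j(\bar u)/\mu_k$, we obtain $f_k(\hat u)-f_k(u_k)\le Cm_k$.

Let $\zeta:=f_k'(u_{k-1})$, and define $\gamma(t)$ by $f_k'(\gamma(t))=t\zeta$ for $0\le t\le1$. This is the usual auxiliary path of a phase one, and it joins $u_k$ to $u_{k-1}$. Along it, $\|\gamma'\|_{f_k''}^2=\zeta[\gamma']$. By convexity,

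$$\int_0^1(t+s)\|\gamma'\|_{f_k''}^2\,dt=f_k(u_{k-1})-f_k(u_k)+s\,\zeta[u_{k-1}-u_k]\le f_k(\hat u)-f_k(u_k)\le Cm_k.$$

As in the length estimates of [15], the Cauchy–Schwarz inequality now gives $\ell_k^2\le Cm_k\ln(1+1/s)$. Summing over $k\le N$ and using the geometric growth of $m_k$ proves the assertion. ∎

**Remark 4.4.** The barrier of [7] depends on $y_d$ through $D_j$, so it is not a scheme in the sense of Definition 4.1. Its length can be bounded directly. With smoothing parameter $\tau$, the choice of $C_j$ in [7, Lemma 3.12] makes its local norm at least $c\|\cdot\|/\tau$. The error estimate [7, Theorem 3.23] certifies accuracy $\eta$ only for $\tau=O(\eta^2)$. With this choice and a fixed nonoptimal starting point, the length including phase one is at least $c\eta^{-2}$. Theorem 4.3 lowers the exponent from $2$ to $d/4$, and Theorem 4.2 shows that no barrier scheme lowers it further.
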